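# The Hessian Spectrum of a Deep Network as a Function of Batch Size: A Kronecker Random Matrix Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the limiting spectral distribution of the full mini-batch Hessian of a deep nonlinear network with random weights and Gaussian inputs. The depth is arbitrary, the activation may be smooth or piecewise linear, and no independence between Hessian elements is assumed. For width $n$, $P\asymp n^2$ parameters and batch size $B$, we find a limit law in each of the regimes $B\asymp n$, $n\ll B\ll P$ and $B\asymp P$. In the middle regime the fluctuation matrix scales exactly with the inverse square root of the batch size. Its law is not the semicircle: for the usual activations and three or more hidden layers, its support is unbounded. In the last regime we obtain the law that replaces the Wishart plus Wigner model. That model is exact for a one hidden layer tanh network, and we give a closed form at every depth for a class of activations.

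**Keywords:** Deep Learning Theory, Random Matrix Theory, Loss Surfaces, Batch Hessian, Fisher Information, Free Probability

## 1. Introduction

Much of what is believed about deep learning loss surfaces comes from replacing the Hessian by a classical random matrix. Pennington and Bahri (2017) modelled it as the free sum of a Wishart and a Wigner matrix. Granziol, Zohren and Roberts (2020) modelled the batch Hessian as a low-rank matrix plus a semicircular fluctuation, and deduced rules for scaling the learning rate with the batch size.

Both models rest on hypotheses about the Hessian elements. In a network, every element is a function of the same weights and samples, so these hypotheses are hard to check. The underlying question is which random matrix the batch Hessian of a deep network actually is. We answer it at random weights, and prove the following.

- The Hessian of one sample is a rank-one matrix plus a compressed Kronecker product. In the spectrum of a batch, the two Kronecker factors decouple.
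- The batch Hessian, or its fluctuation, has a deterministic limiting spectrum in three regimes of batch size. This holds at any depth and for general activations, including ReLU.
- The square root dependence of the bulk on the batch size holds for $n\ll B\ll P$, with an explicit variance.
- For the usual deep networks the bulk has no edge, so the semicircle law fails.
- For a class of activations the limit solves $L$ algebraic equations, where $L$ is the number of hidden layers.

Section 2 discusses the relevance of these results and earlier work, and Section 3 summarises them. Section 4 builds the random matrix model and Section 5 proves the main result. Section 6 tests the semicircle and low-rank approximations, and Section 7 gives the closed form. Two proofs are deferred to the appendices.

## 2. Motivation

The Hessian of the loss is the sum of a positive semi-definite Gauss-Newton matrix, for convex losses, and a residual matrix which carries all the negative curvature. The Gauss-Newton matrix of a scalar-output network has rank at most $B$. When $B\ll P$, results about it therefore describe a vanishing fraction of the spectrum. To describe the bulk one has to understand the residual matrix, including its blocks between different layers.

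### 2.1 Practical Applicability

**Adaptive gradient optimisation:** Granziol et al. (2020) argue for a square root learning rate rule from the premise that the bulk has width proportional to $B^{-1/2}$. We prove this premise and give a range of batch sizes on which it holds. We make no claim about the dynamics of any optimiser.

**Second-order optimisation:** K-FAC (Martens and Grosse, 2015) replaces the Fisher matrix by Kronecker products of covariances. We show that a factorisation of this kind gives the exact limiting spectrum. It uses the full covariance of the forward and backward signals, including the cross terms.

### 2.2 Related Work

**Hessian spectra:** Pennington and Bahri (2017) treat one hidden layer under independence and freeness hypotheses. Rigorous laws are known for generalised linear models and for a bounded number of hidden units (Liao and Mahoney, 2021; Ben Arous et al., 2025). Jacot et al. (2020) compute spectral moments of deep networks at infinite width with a fixed dataset. Singh et al. (2021) and Singh et al. (2026) treat linear networks, and Arjevani (2026) studies the spectrum through symmetry. We know of no earlier limit law for the full Hessian of a deep nonlinear network whose batch size grows with its width.

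**Gauss-Newton spectra:** Fan and Wang (2020) find the $B$ non-zero eigenvalues for deep networks when $B\asymp n$. Pennington and Worah (2018) study the Fisher matrix with one hidden layer. Benigni and Paquette (2025) treat $B\asymp P$, also with one hidden layer. Theorem 7(iii) covers $B\asymp P$ at every depth and includes the residual matrix.

**Tools:** Kronecker formulas for Hessian blocks are standard (Singh et al., 2021). We use Lindeberg's method for resolvents (Chatterjee, 2006) and concentration of quadratic forms, as in Bai and Zhou (2008) and Louart et al. (2018). We also use Stein kernels (Nourdin and Peccati, 2012), the genus expansion (Mingo and Speicher, 2017), and the limit theorems of Yang (2020) for networks on finitely many inputs. The main new step reduces a $P\times P$ matrix built from up to order $n^2$ inputs to that finite setting.

## 3. Illustration of the Key Result

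Take the squared loss, with labels equal to the network output plus independent centred noise of variance $\sigma^2$. Then the bulk of the batch Hessian behaves as follows.

| Batch size | Eigenvalue scale | Limit law |
|---|---|---|
| $B\ll n$ | – | all but $o(P)$ eigenvalues are zero |
| $B/n\to\beta$ | $1/(B\sqrt n)$ | a Poisson-type law, depending on the noise distribution |
| $n\ll B\ll P$ | $\sigma/(n\sqrt B)$ | a symmetric law $\nu$, that of an element $\mathcal R$ |
| $P/B\to q$ | $1/n^2$ | that of $\mathcal F^{1/2}\mathcal W_q\mathcal F^{1/2}+\sigma\sqrt{q/L}\,\mathcal R$ |

Here $\mathcal F$ is the limiting Fisher matrix and $\mathcal W_q$ is a Marchenko-Pastur element.

The lack of an edge has a simple cause. The signal backpropagated to a hidden neuron has a component common to all samples, and this component is Gaussian across neurons. Averaging over the batch does not remove it. A positive fraction of the neurons therefore receives arbitrarily large curvature noise.

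## 4. Random matrix model for the Batch Hessian of a deep network

Fix $L\ge1$ and consider the network
$$h_0=x\in\mathbb R^n,\qquad z_l=W_lh_{l-1},\qquad h_l=\phi(z_l),\qquad f=n^{-1/2}a^Th_L .$$
The parameters are the entries of $\sqrt nW_1,\dots,\sqrt nW_L$, so $P=Ln^2$. Differentiating also in $a$ would add $n$ rows and columns, which changes no limit law. We assume the following as $n\to\infty$.

**(A1)** The entries of the $n\times n$ matrices $W_l$ are independent $N(0,1/n)$. The entries of $a$ are independent uniform signs.

**(A2)** The activation $\phi$ is Lipschitz and not constant. Outside a finite set it is $C^2$ with bounded second derivative. On that set we put $\phi'=\phi''=0$, and derivatives of $f$ are defined by the chain rule.

**(A3)** Given the weights, the samples $(x_i,y_i)$ are i.i.d. with $x_i\sim N(0,I)$. The law of the labels may depend on the weights. The loss $\ell(f,y)$ has bounded second derivative in $f$. The residual $\xi=\partial_f\ell$ has bounded fourth moment and converges in law. We write $\sigma^2=\lim\mathbb E\xi^2$.

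Expectations of network quantities are over the data, with the weights fixed. The Hessian of one sample is
$$H=\partial_f^2\ell\;\nabla f\nabla f^T+\xi\nabla^2f .$$
Let $H_{batch}$ and $H_{emp}$ be its averages over the first $B$ and the first $N$ samples, and let $H_{true}=\mathbb EH$. We allow $N=\infty$, meaning $H_{emp}=H_{true}$. Following Granziol et al. (2020), put $\mathfrak b=B/(1-B/N)$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

### 4.1 Properties of the sample Hessian

Define the backward pass by
$$b_L=a,\quad D_l=\operatorname{diag}\phi'(z_l),\quad \delta_l=D_lb_l,\quad b_{l-1}=W_l^T\delta_l,\quad M_l=\operatorname{diag}(\phi''(z_l)\,b_l).$$

Let $\mathcal E=\mathbb R^{2Ln}$, divided into blocks $(l,\mathrm{out})$ and $(l,\mathrm{in})$ of size $n$. For a block $\alpha$, let $E_\alpha$ be its projection and $\bar\alpha$ the other block with the same $l$. Collect all signals in the vector
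$$v(x)=(\delta_l,h_{l-1})_{l\le L}\in\mathcal E.$$

Embed a parameter direction $V=(V_l)_l\in\mathbb R^P$ as the symmetric matrix
$$\iota V=\bigoplus_l\begin{pmatrix}0&V_l\\V_l^T&0\end{pmatrix}\in\mathcal E\otimes\mathcal E .$$
Then $\iota^T\iota=2I$. For $e\in\mathcal E$ and a symmetric matrix $K$ on $\mathcal E$, put
$$g(e)=\tfrac12\iota^T(e\otimes e),\qquad A(K,e)=\iota^T(K\otimes ee^T)\iota .$$

Finally, let $K(x)$ be the symmetric matrix of the following quadratic form in $(u_l,p_l)_l\in\mathcal E$:
$$\sum_{l=1}^L\dot z_l^TM_l\dot z_l+2\sum_{l=2}^Lp_l^TD_{l-1}\dot z_{l-1},\qquad \dot z_1=u_1,\quad \dot z_l=u_l+W_lD_{l-1}\dot z_{l-1}.\tag{1}$$

**Lemma 1.** *We have $\nabla f=g(v/\sqrt n)$ and $\nabla^2f=n^{-1/2}A(K,v/\sqrt n)$. In particular, $H_{batch}$ has rank at most $B(2Ln+1)$.*

**Proof.** Differentiate along $W_l+tV_l/\sqrt n$. Put $u_l=V_lh_{l-1}/\sqrt n$ and $p_l=V_l^T\delta_l/\sqrt n$, so that $(u,p)=(\iota V)v/\sqrt n$. The first derivative of $f$ is $n^{-1}\sum_l\delta_l^TV_lh_{l-1}$, and that of $z_l$ is the vector $\dot z_l$ in (1). The second derivatives satisfy
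$$b_l^T\ddot h_l=\dot z_l^TM_l\dot z_l+2p_l^TD_{l-1}\dot z_{l-1}+b_{l-1}^T\ddot h_{l-1},$$
where the last two terms are absent for $l=1$. Summing over $l$ shows that $\sqrt n\,\ddot f$ equals (1). ∎

From now on we centre the signals and write
$$e=\frac{v-\mathbb Ev}{\sqrt n},\quad g=g(e),\quad A=A(K,e),\quad C=\operatorname{Cov}(v),\quad F=\tfrac12\iota^T(C\otimes C)\iota .$$
Centring changes none of the quadratic forms on the subspace $\{V:(\iota V)\mathbb Ev=0\}$. This subspace is the same for all samples and has codimension at most $2Ln=o(P)$. By interlacing, centring changes no limit law.

### 4.2 The Kronecker factors decouple

Call a triple $(v,K,\xi)$ *regular* if $x\mapsto v(x)$ is $O(1)$-Lipschitz, $\sup_x\|K(x)\|=O(1)$ and $|\xi|=O(1)$. This subsection holds for any regular triple and does not use the randomness of the weights.

We use the Gaussian covariance identity
$$\operatorname{Cov}(\Phi(x),\Psi(x))=\int_0^1\mathbb E\,\nabla\Phi(x)\cdot\nabla\Psi(x_\rho)\,d\rho,\qquad x_\rho=\rho x+\sqrt{1-\rho^2}\,x',\tag{2}$$
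where $x'$ is an independent copy of $x$.

**Lemma 2.** *For a regular triple, $\|C\|=O(1)$ and every moment of $|e|$ is bounded. For deterministic complex matrices $Q$,*
$$\operatorname{Var}(e^TQe)=O(n^{-2})\|Q\|_F^2,\qquad \operatorname{Var}(g^TQg)=O(n^{-1})\|Q\|^2 .$$
*Moreover $\|\mathbb Egg^T-n^{-2}F\|_1=O(n^{-1/2})$.*

**Proof.** We may take $v$ centred. The Gaussian Poincaré inequality gives $\|C\|=O(1)$, and Gaussian concentration then bounds the moments of $|e|$. Poincaré also gives
$$\operatorname{Var}(v^TQv)=O(1)\,\mathbb E|(Q+Q^T)v|^2=O(1)\|Q\|_F^2.$$
It gives the second variance bound too, because $|\nabla_x(g^TQg)|=O(n^{-1/2})\|Q\||e|^3$.

For the last claim, put $\Theta=\int_0^1\mathbb E_{x'}[\nabla v(x_\rho)]\,\nabla v(x)^Td\rho$. Then $\|\Theta\|=O(1)$, and $\mathbb E\Theta=C$ by (2). For a symmetric 4-tensor $Q$, the same identity gives
$$\mathbb E\,Q[v,v,v,v]=3\,\mathbb E\langle\Theta,Q[\cdot,\cdot,v,v]\rangle .$$
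The variances of the entries of $Q[\cdot,\cdot,v,v]$ sum to $O(\|Q\|_F^2)$, and $\|\Theta\|_F=O(\sqrt n)$. By Cauchy-Schwarz the right side is $3Q[C,C]+O(\sqrt n)\|Q\|_F$.

Thus $\mathbb Ev^{\otimes4}$ is within $O(\sqrt n)$, in Frobenius norm, of its value for a Gaussian vector of covariance $C$. Replacing $v$ by that Gaussian changes $\mathbb Egg^T$ by $O(\sqrt P\,n^{-3/2})=O(n^{-1/2})$ in trace norm. For the Gaussian, $\operatorname{Cov}(g)=n^{-2}F$ and $|\mathbb Eg|^2=O(n^{-1})$. ∎

Draw $\tilde e_i\sim N(0,C/n)$, $\tilde g_i\sim N(0,F/n^2)$ and uniform signs $\varsigma_i$, independently of each other and of the data. Put $\tilde A_i=A(K(x_i),\tilde e_i)$. We consider two kinds of sums.

**Type I.** There are $O(n)$ terms, with $X_i=\xi_iA_i$ and $\tilde X_i=\xi_i\tilde A_i$.

**Type II.** The terms are
$$X_i=\omega g_ig_i^T+t_i(\xi_iA_i-\mathbb E\xi A),\qquad \tilde X_i=\omega\tilde g_i\tilde g_i^T+t_i\varsigma_i\xi_i\tilde A_i .$$
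The $t_i$ are deterministic, with $\sum t_i^2=O(n)$ and $\max|t_i|\to0$. Either $\omega=0$, or $\omega=O(1)$ and there are $O(n^2)$ terms.

**Theorem 3.** *Take a regular triple, a sum of either type, a deterministic symmetric matrix $Y_0$ and $z\notin\mathbb R$. Then*
$$\frac1P\operatorname{tr}\Big(Y_0+\sum X_i-z\Big)^{-1}\quad\text{and}\quad\frac1P\operatorname{tr}\Big(Y_0+\sum\tilde X_i-z\Big)^{-1}$$
*have vanishing variances, and their expectations differ by $o(1)$.*

The proof is in Appendix A.

### 4.3 The moments of the decoupled model

Put $R=\sum_i\lambda_i\tilde A_i$, with $\lambda_i=\xi_i$ for Type I and $\lambda_i=t_i\varsigma_i\xi_i$ for Type II. Suppose that the limits
$$c_m=\lim\frac1n\sum_i\mathbb E\lambda_i^m$$
exist. For Type II, only $c_2$ can be non-zero. We also need the following condition.

**(T)** For every word $w$ in $C$, the $E_\alpha$ and $K(x_1),K(x_2),\dots$, the quantity $n^{-1}\operatorname{tr}w$ converges in probability to a constant $\tau(w)$.

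Consider a word of length $k$ in $R$ and $F$, and let $I$ be the set of positions of $R$. A *diagram* is a splitting $I=I_1\sqcup I_2$, together with non-crossing partitions $\pi_1$ of $I_1$ and $\pi_2$ of $I_2$. The two partitions may cross each other. Each part of each partition is given its own independent input.

For blocks $\alpha_1,\dots,\alpha_k$, the *first strand* is the cyclic word $E_{\alpha_1}Y_1\cdots E_{\alpha_k}Y_k$, where:

- $Y_j=C$ if $j\notin I$;
- $Y_j$ is $K$, evaluated at the input of the part containing $j$, if $j\in I_2$;
- $Y_j$ is a *cut* if $j\in I_1$.

For a cut $j$, let $j^+$ be the next cut in cyclic order and $w_j$ the word between them. View $\pi_1$ as a permutation with increasing cycles, and put
$$\mathrm{val}_1=\prod_{\text{cycles }(j_1\dots j_r)\text{ of }j\mapsto\pi_1^{-1}(j^+)}\tau(w_{j_1}C\cdots w_{j_r}C).$$
If there are no cuts, $\mathrm{val}_1$ is $\tau$ of the whole strand. The *second strand* and $\mathrm{val}_2$ are defined in the same way, with $\bar\alpha_j$ in place of $\alpha_j$ and the indices 1 and 2 exchanged.

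**Lemma 4.** *For a regular triple satisfying (T), the normalised trace $P^{-1}\operatorname{tr}$ of the word converges in every $L^p$, $p<\infty$, to*
$$\frac1{2L}\sum_{\alpha_1,\dots,\alpha_k}\ \sum_{(\pi_1,\pi_2)}\Big(\prod_{J\in\pi_1\cup\pi_2}c_{|J|}\Big)\,\mathrm{val}_1\,\mathrm{val}_2 .\tag{3}$$

The proof is in Appendix B. The expression (3) grows at most exponentially in $k$. It therefore defines a pair of bounded self-adjoint elements of a tracial probability space.

### 4.4 Networks with random weights

The triple of a network need not be regular, so we approximate it. Let $\phi_\epsilon$ and $\chi_\epsilon$ be the convolutions of $\phi$ and of the pointwise $\phi''$ with a smooth bump of width $\epsilon$. If the first three derivatives of $\phi$ are bounded, we simply keep $\phi$ and $\phi''$. Let $\psi_\epsilon(b)=\tanh(\epsilon b)/\epsilon$.

Run the forward pass with $\phi_\epsilon$, and the backward pass with
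$$D_l=\operatorname{diag}\phi_\epsilon'(z_l),\qquad\delta_l=D_l\psi_\epsilon(b_l),\qquad M_l=\operatorname{diag}(\chi_\epsilon(z_l)\psi_\epsilon(b_l)).$$
Define $v_\epsilon$ and $K_\epsilon$ as before, and put $\xi_\epsilon=\psi_\epsilon(\xi)$. Almost surely $\|W_l\|\le3$ for large $n$, so this triple is regular for each fixed $\epsilon$.

We use the Master Theorem and the Free Independence Principle of Yang (2020). Take finitely many inputs, whose coordinates are i.i.d. copies of a fixed centred Gaussian vector. For the regularised network, these theorems give the following almost surely.

**(Y1)** Averages over neurons of polynomially bounded functions of the $z_l$ and $b_l$ converge. In the limit these vectors become independent families $Z_l$ and $Y_l$, indexed by the inputs. Here $Y_L$ is one uniform sign common to all inputs, and the other families are centred Gaussian. The family $Z_1$ has the covariance of the inputs. For two inputs,
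$$\mathbb EZ_{l+1}Z_{l+1}'=\mathbb E\phi_\epsilon(Z_l)\phi_\epsilon(Z_l'),\qquad \mathbb EY_{l-1}Y_{l-1}'=\mathbb E[\phi_\epsilon'(Z_l)\phi_\epsilon'(Z_l')]\;\mathbb E[\psi_\epsilon(Y_l)\psi_\epsilon(Y_l')].$$

**(Y2)** The $W_l$ become free circular elements. They are asymptotically free from the diagonal matrices formed from bounded functions of the $z_l$ and $b_l$.

In general the Master Theorem adds a correction term to $W_l^T\delta_l$. Here its coefficient is $\mathbb E\phi_\epsilon''(Z_l)\,\mathbb E\psi_\epsilon(Y_l)$. It vanishes by downward induction on $l$, since $\psi_\epsilon$ is odd and $Y_l$ is symmetric.

**Lemma 5.** *For almost every sequence of weights, the regularised triple satisfies (T). The functional $\tau$ is deterministic and is computed from (Y1) and (Y2).*

**Proof.** By (2),
$$C=\int_0^1\mathbb E\,\nabla v_\epsilon(x)\nabla v_\epsilon(x_\rho)^Td\rho .\tag{4}$$
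The blocks of $\nabla v_\epsilon$ and $K_\epsilon$ are polynomials in the $W_l$, their transposes and bounded diagonal matrices.

Substitute (4) for each $C$ in a word, using a fresh pair of inputs each time. The normalised trace becomes an average of uniformly bounded normalised traces, each involving finitely many inputs. These converge by (Y1) and (Y2). Fubini's theorem and bounded convergence give (T). ∎

We let $\epsilon\to0$ along a fixed sequence, so that only countably many null sets arise.

**Lemma 6.** *For almost every sequence of weights,*
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\mathbb E\big[n^{-1}\|\xi A-\xi_\epsilon A_\epsilon\|_F^2+|g-g_\epsilon|^2\big]=0 .$$

**Proof.** With or without regularisation, and uniformly in $\epsilon$, we have $|v|=O(\sqrt n+|x|)$ and $\|K\|_F=O(\sqrt n)$. Also $\|A(K,e)\|_F\le2\|K\|_F|e|^2$. Together with (A3), these bounds give uniform integrability. It is therefore enough to show that $|v-v_\epsilon|/\sqrt n$ and $\|K-K_\epsilon\|_F/\sqrt n$ are *small*, meaning that they tend to zero in probability in the iterated limit. Below, $\ell^p$ and Schatten norms are normalised by the dimension.

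Since $\sup|\phi-\phi_\epsilon|=O(\epsilon)$, the two forward passes differ by $O(\epsilon)$ in $\ell^2$. By (Y1), the regularised preactivations have Gaussian limits whose variances stay away from $0$ and $\infty$. The functions $\phi'$ and $\phi''$ are bounded and continuous outside a finite set. Hence $\phi'(z_l)-\phi'_\epsilon(z_l^\epsilon)$ and $\phi''(z_l)-\chi_\epsilon(z_l^\epsilon)$ are small in $\ell^4$.

Again by (Y1), $b_l^\epsilon$ is bounded in $\ell^4$ and $b_l^\epsilon-\psi_\epsilon(b^\epsilon_l)$ is small in $\ell^2$. Hölder's inequality and downward induction show that the differences in $\delta_l$, $b_l$ and $M_l$ are small in $\ell^2$.

Each monomial in $K$ contains at most one $M_l$, and its other factors are bounded in operator norm. Replace the $M_l$ first. Then replace the factors $D_j$ one at a time, using Hölder's inequality for Schatten 4-norms. Each replacement is small. ∎

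## 5. Main Result

Apply (3) to the regularised network with two choices of coefficients:

- $c_2=1$ and all other $c_m=0$, which defines a pair $(\mathcal R,\mathcal F)$;
- $c_m=\beta\lim\mathbb E\xi_\epsilon^m$, which defines an element $\mathcal R_\beta$.

Let $\mathcal W_q$ be a Marchenko-Pastur element of mean one and ratio $q$, free from $(\mathcal R,\mathcal F)$. For an expression in these elements, $\operatorname{Law}$ denotes the weak limit of its distribution as $\epsilon\to0$. The existence of these limits is part of the theorem.

**Theorem 7.** *Assume (A1)–(A3). For almost every sequence of weights, the following spectral distributions converge weakly, in probability over the data.*

*(i) If $B/n\to\beta\in(0,\infty)$, that of $\sqrt n\,B\,H_{batch}$ converges to $\operatorname{Law}(\mathcal R_\beta)$.*

*(ii) If $n\ll B\ll P$ and $B\le N/2$, that of $n\sqrt{\mathfrak b}\,(H_{batch}-H_{emp})$ converges to $\operatorname{Law}(\sigma\mathcal R)$. If $\mathbb E[\xi\mid x]=0$, the same holds for $n\sqrt B\,H_{batch}$.*

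*(iii) Let $\ell=\frac12(f-y)^2$ and $P/B\to q\in(0,\infty)$. If $\mathbb E[\xi\mid x]=0$, that of $n^2H_{batch}$ converges to*
$$\operatorname{Law}\big(\mathcal F^{1/2}\mathcal W_q\mathcal F^{1/2}+\sigma\sqrt{q/L}\;\mathcal R\big).\tag{5}$$
*For arbitrary labels, that of $n^2(H_{batch}-H_{true})$ converges to (5) with $\mathcal W_q-1$ in place of $\mathcal W_q$.*

*(iv) That of the Fisher matrix $n^2\,\mathbb E\nabla f\nabla f^T$ converges to $\operatorname{Law}(\mathcal F)$.*

**Proof.** We first express each matrix through a sum of Type I or II, using Lemma 1 and centring.

In (i), the Gauss-Newton part has rank at most $B=o(P)$. What remains is the Type I sum.

In (ii), write $H_{batch}-H_{emp}=\sum_iw_i(H_i-\mathbb EH)$, with $w_i=1_{i\le B}/B-1/N$. Then $\sum w_i^2=1/\mathfrak b$ and $\sum|w_i|\le2$. After scaling, the Gauss-Newton part has expected trace norm $O(n\sqrt{\mathfrak b})=o(P)$. What remains is of Type II, with $\omega=0$ and $t_i=w_i\sqrt{n\mathfrak b}$. Here $\sum t_i^2=n$ and $\max|t_i|=O(\sqrt{n/B})$. If $\mathbb E[\xi\mid x]=0$, then $H_{true}$ is purely Gauss-Newton, so the second claim follows from the case $N=\infty$.

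In (iii), take $\omega=n^2/B$ and $t_i=n^{3/2}/B$, so that $n^{-1}\sum t_i^2\to q/L$. The first matrix is the Type II sum. The second is that sum minus $n^2\mathbb Egg^T$.

Now fix $\epsilon$ and use the regularised triple in these sums. By Lemma 2, we may replace $n^2\mathbb Egg^T$ by $F$ at a cost $o(P)$ in trace norm. By Theorem 3, we may pass to the decoupled sums. Lemmas 4 and 5 give the limit of $(R,F)$.

In (iii), the remaining term $\omega\sum\tilde g_i\tilde g_i^T$ has the form $F^{1/2}WF^{1/2}$, where $W$ is an independent white Wishart matrix. The normalised traces of words in $(R,F)$ converge to constants in every $L^p$, so $W$ is asymptotically free from $(R,F)$. This proves each statement for fixed $\epsilon$, with a compactly supported limit $\mu_\epsilon$ and with $\sigma_\epsilon^2=\lim\mathbb E\xi_\epsilon^2$ in place of $\sigma^2$.

It remains to remove the regularisation. The bounded-Lipschitz distance between the spectral distributions of $X$ and $X'$ is at most
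$$\min\big(\|X-X'\|_1/P,\ \|X-X'\|_F/\sqrt P\big).$$
Put $\Delta=\xi A-\xi_\epsilon A_\epsilon$, which has rank at most $4Ln$. The errors are as follows.

- For Type I, the expected trace norm of the error is at most $B\sqrt{4Ln}\,\mathbb E\|\Delta\|_F$.
- For the residual part of Type II, the terms are independent and centred. The expected squared Frobenius norm of the error is at most $\sum t_i^2\,\mathbb E\|\Delta\|_F^2$.
- For the Gauss-Newton and Fisher parts, the expected trace norm of the error is $O(n^2)\,\mathbb E[|g-g_\epsilon|(|g|+|g_\epsilon|)]$.

By Lemma 6, all the resulting distances vanish in the iterated limit. Hence $(\mu_\epsilon)$ is a Cauchy sequence, and the original spectral distributions converge to its limit. Finally, $\sigma_\epsilon\to\sigma$, and the second moment of $\mathcal R$ is bounded uniformly in $\epsilon$ because $\mathbb E\|A_\epsilon\|_F^2=O(n)$. So $\sigma_\epsilon$ may be replaced by $\sigma$. ∎

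**Comments on the Proof:** The law $\nu=\operatorname{Law}(\mathcal R)$ is approximated using Frobenius norms alone. By the Hoffman-Wielandt inequality, its regularised versions $\nu_\epsilon$ therefore converge to $\nu$ in the 2-Wasserstein distance.

The proof of Lemma 6 is unchanged if the unregularised network has weights within $o(1)$ of the $W_l$ in operator norm. Theorem 7 thus also holds after any training that stays in such a neighbourhood, provided the Hessian is evaluated on fresh samples.

## 6. Evaluating the Semicircle and Low Rank Approximations

Put $\gamma_0=1$ and $\bar\gamma_0=0$. Let $(Z_l,Z_l')$ be centred Gaussian with variances $\gamma_{l-1}$ and covariance $\bar\gamma_{l-1}$. Define
$$\gamma_l=\mathbb E\phi(Z_l)^2,\quad\bar\gamma_l=\mathbb E\phi(Z_l)\phi(Z_l'),\quad s_l=\mathbb E\phi'(Z_l)^2,\quad\bar s_l=\mathbb E\phi'(Z_l)\phi'(Z_l').$$
By induction, $0\le\bar\gamma_l<\gamma_l$. With $\kappa_{L+1}=0$, put
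$$\eta_l=\gamma_l-\bar\gamma_l,\qquad\theta_l=\prod_{j\ge l}s_j-\prod_{j\ge l}\bar s_j,\qquad\kappa_l=\mathbb E\phi''(Z_l)^2\prod_{j>l}s_j+s_l^2\kappa_{l+1}.$$
The variance profile between layers is
$$S_{mm}=\kappa_m\eta_{m-1}^2,\qquad S_{km}=S_{mk}=\eta_{k-1}(\kappa_m\eta_{m-1}+\theta_m)\prod_{j=k}^{m-1}s_j\quad(k<m).$$

**Theorem 8.** *The law $\nu$ is symmetric, and its variance is $L^{-1}\sum_{k,m}S_{km}$. If $L\ge3$, $\phi$ is not affine and $\bar s_L>0$, then $\nu$ has unbounded support.*

Since $\bar s_L\ge(\mathbb E\phi'(Z_L))^2$, the last condition holds for ReLU, tanh, softplus and GELU.

**Proof.** Work with the regularised decoupled model, with $\xi=1$ and $\sum t_i^2=n$. We let $n\to\infty$ and then $\epsilon\to0$. Only pairs occur in (3), so the odd moments vanish and $\nu$ is symmetric.

*The variance.* Let $J_{mk}=W_mD_{m-1}\cdots W_{k+1}D_k$, with $J_{kk}=I$. Define
$$K_L=M_L,\qquad K_m=M_m+D_mW_{m+1}^TK_{m+1}W_{m+1}D_m .$$
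By (1), the block of $K$ between $u_m$ and $u_k$ is $K_mJ_{mk}$ for $k\le m$. The block between $p_m$ and $u_k$ is $D_{m-1}J_{m-1,k}$ for $k<m$. All other blocks are transposes of these or zero.

The matrix $K_m$ is odd in $a$, so $\tau(K_m)=0$. Freeness then gives $\tau(K_m^2)=\tau(M_m^2)+\tau(D_m^2)^2\tau(K_{m+1}^2)$, so $\tau(K_m^2)\to\kappa_m$. Each further factor $W_{j+1}D_j$ multiplies the limiting squared Frobenius norm by $s_j$.

Let $\Pi_{\mathcal J}$ be the projection of $\mathbb R^P$ onto a set $\mathcal J$ of rows of $V_m$. For $k<m$, the block $\tilde A_{mk}$ between layers $m$ and $k$ satisfies
$$\|\Pi_{\mathcal J}\tilde A_{mk}\|_F^2=|\tilde e_{k,\mathrm{in}}|^2\Big(|\tilde e_{m,\mathrm{in}}|^2\|1_{\mathcal J}K_mJ_{mk}\|_F^2+|1_{\mathcal J}\tilde e_{m,\mathrm{out}}|^2\|D_{m-1}J_{m-1,k}\|_F^2\Big)+O(|\tilde e|^4).\tag{6}$$
The error is the cross term, a bounded bilinear form in $\tilde e_{m,\mathrm{out}}$ and $\tilde e_{m,\mathrm{in}}$ multiplied by $|\tilde e_{k,\mathrm{in}}|^2$. Also $\|\tilde A_{mm}\|_F^2=|\tilde e_{m,\mathrm{in}}|^4\|K_m\|_F^2$.

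By (Y1) for two independent inputs, $|\tilde e_{m,\mathrm{in}}|^2\to\eta_{m-1}$ and $|\tilde e_{m,\mathrm{out}}|^2\to\theta_m$. Taking all rows in (6) gives $n^{-1}\mathbb E\|\tilde A_{mk}\|_F^2\to S_{mk}$. The variance formula follows from $\mathbb ER^2=n\mathbb E\tilde A^2$.

*The support.* Take $m=L-1\ge2$ and $k=1$. Draw an auxiliary input $x_0$, fix $u>0$, and let $\mathcal J=\{j:|b_{m,j}(x_0)|>u\}$.

Let $Y^0,Y,Y'$ be the limits of $b_m$ at three independent inputs. They are Gaussian with common correlation $\varrho=\bar s_L/s_L>0$. We have $|\mathcal J|/n\to p=\mathbb P(|Y^0|>u)>0$. Writing a variance as half the mean squared difference of two copies gives
$$\mathbb E|1_{\mathcal J}\tilde e_{m,\mathrm{out}}|^2\to\tfrac12\mathbb E\Big[1_{|Y^0|>u}\big(\phi'(Z_m)Y-\phi'(Z_m')Y'\big)^2\Big]\ \ge\ (s_m-\bar s_m)\varrho^2u^2p .$$
The inequality is Jensen's, conditionally on $(Z_m,Z_m',Y^0)$. Since $\phi$ is not affine, $s_m>\bar s_m$. By (6), the limit of $P^{-1}\mathbb E\operatorname{tr}(\Pi_{\mathcal J}R^2)$ is at least $cu^2p/L$, where $c>0$ does not depend on $u$.

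For any $T$ we have $R^2\preceq T^2+(R^2-T^2)_+$. We use convergence of moments as $n\to\infty$, and 2-Wasserstein convergence as $\epsilon\to0$, to obtain
$$\int(\lambda^2-T^2)_+\,d\nu(\lambda)\ge\frac pL\,(cu^2-T^2).$$
The right side is positive for large $u$. ∎

**Consequences:** Suppose that $\mathbb E[\xi\mid x]=0$, $\sigma>0$ and $n\ll B\ll P$. If $L\ge2$ and $\phi$ is not affine, then $S_{1L}>0$. So positive fractions of the eigenvalues of $H_{batch}$ have each sign. Its rank is then of order $P$, and a rank bound proportional to the number of neurons, as proposed by Granziol et al. (2020), cannot hold for all data.

For $L\ge3$, under the conditions of Theorem 8,
$$n\sqrt B\,\lambda_{\min}(H_{batch})\to-\infty\quad\text{in probability},$$
although $H_{true}\succeq0$. A semicircular fluctuation with the same total variance would keep this quantity bounded.

## 7. When is the Hessian Wishart plus Wigner?

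**Theorem 9.** *Let $Z\sim N(0,1)$. Suppose that the first three derivatives of $\phi$ are bounded and $\mathbb E\phi''(Z)=0$. If $L\ge2$, suppose also that $\mathbb E\phi(Z)=\mathbb E\phi'(Z)=0$ and $\mathbb E\phi(Z)^2=1$. Then the Cauchy transform of (5) is $L^{-1}\sum_lG_l(z)$, where $G_l(z)\sim1/z$ at infinity and*
$$\frac1{G_l}=z-\frac{\theta_l}{1-\frac qL\sum_m\theta_mG_m}-\frac{\sigma^2q}{L}\sum_mS_{lm}G_m,\qquad l=1,\dots,L.\tag{7}$$

For $L=1$ the hypothesis holds for tanh. In that case (7) describes the free convolution of two laws:

- a Marchenko-Pastur law of ratio $q$ and mean $\operatorname{Var}\phi'(Z)$;
- a semicircle law of variance $\sigma^2q\,\mathbb E\phi''(Z)^2$.

This is the Wishart plus Wigner model, with its constants identified. An example at every depth is a suitable multiple of $2\sin z-e^{3/2}\sin2z$.

**Proof.** Fix $\epsilon$. Call a matrix on $\mathcal E$ *block scalar* if it is a linear combination of the $E_\alpha$. We claim that, up to $o(\sqrt n)$ in Frobenius norm, $\mathbb EK$ vanishes and the matrices $\mathbb E[KE_\alpha K]$ and $C$ are block scalar.

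Under the hypotheses, the variables in (Y1) that belong to independent inputs are independent, apart from the common sign $Y_L$. Every diagonal factor in $K$ or $\nabla v$ is $\phi'(z_l)$ or $\phi''(z_l)$ times a function of $b_l$. In the limit it is therefore centred, even conditionally on $Y_L$.

Read a monomial as a walk on the layers, in which the letters $W_l$ and $W_l^T$ are steps. Each monomial of $K$ or $\nabla v$ is an *arch*: it climbs and then descends, and either part may be empty. It carries one centred diagonal factor at each visit to a layer $l\ge1$. The only arch that starts in layer 0 is $\nabla h_0=I$. By (4), each block in the claim is a sum or integral of expectations of words $w$, where $w$ is an arch, or an arch followed by a transposed arch.

Let $w'$ be a copy of $w$ on independent inputs. Then $n^{-1}\|\mathbb Ew\|_F^2\to\tau(ww'^T)$. By (Y2), this limit is a sum over non-crossing pairings of the steps. Each pairing folds the closed walk onto a tree. Its weight is the product, over vertices, of the expectation of the diagonal factors met there. The weight vanishes if some vertex carries exactly one diagonal factor of $w$.

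A single arch visits its highest layer exactly once. All weights then vanish, which proves the claim for $\mathbb EK$.

For two arches, suppose first that the ends of $w$ lie at different vertices. Some edge separates them, and $w$ crosses this edge exactly once. After reversing $w$ if necessary, that step belongs to the first arch. The part of $w$ before the step is an initial segment of an arch. Its highest vertex carries exactly one diagonal factor of $w$, so the weight vanishes.

If the ends coincide, then $w$ and $w'$ share only that vertex, and its weight factorises. Below layer $L$ this follows from independence. In layer $L$ each word contributes two factors that are odd in $Y_L=\pm1$, so the common sign cancels.

It follows that $\mathbb Ew\approx\tau(w)I$ when the ends are in the same layer, and $\mathbb Ew\approx0$ otherwise. The remaining off-diagonal blocks join $(l,\mathrm{out})$ to $(l+1,\mathrm{in})$. They are odd in $a$, so their limiting traces vanish. This proves the claim.

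The claim gives $\mathcal F=\sum_l\theta_l\mathcal Q_l$, where $\mathcal Q_l$ is the projection onto layer $l$. These projections can be inserted in (3) by restricting the $\alpha_j$.

Suppose that a pair of $\pi_2$ crosses a pair of $\pi_1$ in (3). Its two copies of $K$ then lie in different traces of the first strand. Each can be replaced by $\mathbb EK$, so the diagram vanishes.

In a diagram without crossings, remove an innermost pair. On one strand it leaves a multiple of $C$. On the other it leaves a combination of the matrices $\mathbb E[KE_\alpha K]$. Both are block scalar, so the removal can be repeated. This is the moment recursion of a semicircular element over $\operatorname{span}(\mathcal Q_l)$. Its covariance map is $G\mapsto(\sum_mS_{lm}G_m)_l$, by the proof of Theorem 8.

Since $\mathcal W_q$ is free from $\mathcal R$ and the $\mathcal Q_l$ jointly, the element $\mathcal F^{1/2}\mathcal W_q\mathcal F^{1/2}$ is free from $\mathcal R$ over the same algebra. Its $R$-transform is $G\mapsto\mathcal F/(1-\frac qL\sum_m\theta_mG_m)$. Adding the two $R$-transforms gives (7); see Mingo and Speicher (2017, Chapters 9 and 10).

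So far $\theta_l$ and $S_{lm}$ have had their regularised values. These converge as $\epsilon\to0$, and the moments of the law are polynomials in them. ∎

## 8. Conclusion

At random weights, the batch Hessian of a deep network has an exact limiting spectrum, governed by the two-strand formula (3). The square root dependence of the bulk on the batch size holds for $n\ll B\ll P$. The semicircular shape, the bulk edge and exact low rank fail for the usual deep networks. The Wishart plus Wigner model is the one hidden layer case of (7), and (5) replaces it in general.

These results concern equal widths, Gaussian inputs and weights near their initial values. They do not locate individual outliers. The spectrum after feature learning, evaluated on the training data itself, remains open.

## Appendix A. Proof of the Decoupling Theorem

Put $\Phi(Y)=\operatorname{tr}(Y-z)^{-1}$. Constants may depend on $z$.

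**Variance.** We have $|\Phi(Y+X)-\Phi(Y)|=O(\|X\|_1)$ and $\|A\|_1=O(n|e|^2)$. For both types, $\sum\mathbb E\|X_i\|_1^2=O(n^3)$, and the same holds for the $\tilde X_i$. By the Efron-Stein inequality, both variances in the theorem are $O(1/n)$.

**The basic estimate.** Replace the $X_i$ by the $\tilde X_i$ one at a time. At a given step, condition on the sum $Y$ of $Y_0$ and all other terms, and put $G=(Y-z)^{-1}$.

Define $U:\mathcal E\to\mathbb R^P$ by $Uu=\iota^T(u\otimes e)$. Then $A=UKU^T$ and $\|U\|\le\sqrt2|e|$. For $j=1,2$ put $\Gamma_j=U^TG^jU$, and define $\tilde\Gamma_j$ in the same way from $\tilde e$.

Each entry of $\Gamma_j$ is a quadratic form in $e$. The matrices of these forms are the blocks of $\iota G^j\iota^T$. By Lemma 2,
$$\mathbb E\|\Gamma_j-\mathbb E\Gamma_j\|_F^2=O(n^{-2})\|G^j\|_F^2=O(1).$$
The same holds for $\tilde\Gamma_j$, and the two means agree. Hence
$$\mathbb E\|\Gamma_j-\tilde\Gamma_j\|_1^2=O(n).\tag{8}$$
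This estimate involves neither $K$ nor $\xi$, so their dependence on $e$ does no harm.

**Type I.** By the Woodbury identity, $\Phi(Y+\xi A)-\Phi(Y)=-\operatorname{tr}(T\Gamma_2)$, where
$$T=\xi K(I+\xi\Gamma_1K)^{-1}=\xi K-\xi^2KU^T(Y+\xi A-z)^{-1}UK .$$
The second form shows that $\|T\|=O(1+|e|^2)$. Let $\tilde T$ be the corresponding matrix for $\tilde e$. It has the same $\xi$ and $K$, so
$$T-\tilde T=T(\tilde\Gamma_1-\Gamma_1)\tilde T.$$
By (8) and Cauchy-Schwarz, each replacement changes $\mathbb E\Phi$ by $O(\sqrt n)$. The total change is $O(n^{3/2})=o(P)$.

**Type II.** Put $\Xi=\xi A-\mathbb E\xi A$. The second derivative of $\Phi$ in directions $X$ and $X'$ is $O(\|X\|_1\|X'\|)$. Therefore
$$\Phi(Y+\omega gg^T+t\Xi)-\Phi(Y)=[\Phi(Y+\omega gg^T)-\Phi(Y)]+[\Phi(Y+t\Xi)-\Phi(Y)]+O(|\omega t|\,|g|^2\|\Xi\|).$$
The same holds for the decoupled term. Since $\max|t_i|\to0$, the expected errors sum to $o(n^2)$.

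The first bracket equals $-\omega g^TG^2g/(1+\omega g^TGg)$. The reciprocal of its denominator is
$$1-\omega g^T(Y+\omega gg^T-z)^{-1}g=O(1+|g|^2).$$
By Lemma 2, $g^TG^jg$ is within $O(n^{-1/2})$ of $n^{-2}\operatorname{tr}(FG^j)$ in $L^2$. The Gaussian form $\tilde g^TG^j\tilde g$ has that mean and variance $O(n^{-2})$. So the first brackets contribute $O(n^{3/2})$ in total.

The second bracket equals
$$-t\operatorname{tr}(G^2\Xi)+t^2\operatorname{tr}(G^2\Xi G\Xi)+O(|t|^3\|\Xi\|\|\Xi\|_F^2).$$
In both models the linear term has mean zero, and the remainder has mean $O(|t|^3n)$.

We have $\pm\xi A\preceq O(1)UU^T$ and $\mathbb EUU^T=\iota^T(I\otimes C/n)\iota$. Hence $\|\mathbb E\xi A\|=O(1/n)$, and
$$\mathbb E\operatorname{tr}(G^2\Xi G\Xi)=\mathbb E\,\xi^2\operatorname{tr}(K\Gamma_2K\Gamma_1)+O(1).$$
In the decoupled model the same term is $\mathbb E\,\xi^2\operatorname{tr}(K\tilde\Gamma_2K\tilde\Gamma_1)$. By (8), the two differ by $O(\sqrt n)$. The second brackets therefore contribute
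$$O\Big(\sqrt n\sum t_i^2+n\sum|t_i|^3\Big)=o(P).\qquad∎$$

## Appendix B. Proof of the Moment Formula

Let $\Omega$ be the operator that swaps the two factors of $\mathcal E\otimes\mathcal E$, and put $\Pi=\sum_\alpha E_\alpha\otimes E_{\bar\alpha}$. The map $\iota/\sqrt2$ is an isometry onto the range of $\Pi(I+\Omega)/2$. Under it, $R$ and $F$ are the compressions of
$$\hat R=\sum_i\lambda_i\big(K(x_i)\otimes\tilde e_i\tilde e_i^T+\tilde e_i\tilde e_i^T\otimes K(x_i)\big),\qquad\hat F=C\otimes C .$$
Both operators commute with $\Omega$, as does $\Pi$. For letters $Q_j\in\{R,F\}$ we obtain
$$\operatorname{tr}(Q_1\cdots Q_k)=\tfrac12\operatorname{tr}\big(\Pi\hat Q_1\cdots\Pi\hat Q_k\big)+\tfrac12\operatorname{tr}\big(\Omega\,\Pi\hat Q_1\cdots\Pi\hat Q_k\big).$$

Expand every $\Pi$ and every $\hat R$. The first term becomes a sum of products of two traces on $\mathcal E$. These are the two strands, with a factor $\tilde e_i\tilde e_i^T$ at each cut. The second term becomes a sum of single traces.

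**Counting indices.** Group the terms by the partition $\varpi$ of $I$ that records which sample indices are equal. For Type II, the signs remove every partition with an odd part. For each remaining $\varpi$, the sum of $\prod|\lambda_i|$ over the indices is $O(n^{|\varpi|})$.

Apply Wick's formula to the $\tilde e_i$, conditionally on the data. A pairing of the $2|I|$ Gaussian vectors gives the factor $n^{-|I|}$ times a product of $u$ traces of bounded words, each of size $O(n)$. The pairing also links the cuts into $r$ cycles, on each of which the sample index is constant. Thus $|\varpi|\le r$, and the contribution is
$$O\big(n^{u+|\varpi|-|I|}\big)\le O\big(n^{u+r-|I|}\big).$$

**The genus bound.** Represent each trace that has cuts by a polygon whose edges are its Gaussian vectors. The pairing glues these polygons into a closed surface, possibly non-orientable. Its vertices are the resulting traces and the $r$ cycles, and it has $|I|$ edges.

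A connected component with $s$ polygons and Euler characteristic $\chi$ contributes $\chi-s\le2-s$ to $u+r-|I|$. A trace without cuts contributes 1. So the term with $\Omega$ is $O(n)$, which is negligible after division by $P$.

The other term reaches order $n^2$ only if $|\varpi|=r$ and each strand with cuts is glued to itself as a sphere. Such gluings are the non-crossing pairings of its Gaussian vectors. They correspond to the non-crossing partitions $\pi$ of its cuts, by pairing the factor $\tilde e^T$ at cut $j$ with the factor $\tilde e$ at cut $\pi(j)$. The resulting traces follow the cycles of $j\mapsto\pi^{-1}(j^+)$.

**The limit.** In the surviving terms, different parts carry independent inputs. By (T), the normalised traces converge in probability to constants. They are also bounded, so they factor out of the expectation, even though $\xi_i$ may depend on $x_i$. The sum over distinct indices, divided by $n^{|\varpi|}$, converges to $\prod_Jc_{|J|}$. Dividing by $2P=2Ln^2$ gives (3) in expectation.

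For the $p$-th power of the trace, the same expansion has at most $2p$ strands. The leading terms again glue each strand to itself and use distinct sample indices. The $p$-th moment therefore converges to the $p$-th power of (3), for every $p$. This gives convergence in every $L^p$. ∎
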